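# A Short Convergence Proof for the Concave-Convex Procedure (CCCP)

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yuille and Rangarajan says that the Concave-Convex Procedure (CCCP) lowers the energy by an amount given by a second-order formula, and converges to a stationary point which is not a local maximum unless the iteration starts at one. We give a short proof that uses only calculus and the definition of convexity. It rests on one inequality, which contains no gradients and holds on the whole segment between two successive iterates. This removes the usual need to prove that the steps tend to zero, and with it any need for strict convexity or the theory of point-to-set maps. One clause of the printed theorem, that the iterates always have a limit, is false. We give counterexamples, and prove that the limit exists whenever some limit point is isolated among the stationary points.

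## 1 Introduction

This paper gives an elementary proof of Theorem 2 of Yuille and Rangarajan (2003), who credit an earlier version to Geman (1984). The original argument establishes descent and the second-order formula. It then infers convergence from descent, which is not valid, and later authors supplied what was missing.

They did so in two stages. The first shows that limit points are stationary. The shortest proof of this known to us is that of Razaviyayn, Hong and Luo (2013). The second shows that the whole sequence converges when the stationary points are isolated. Here one adds hypotheses which force the steps to tend to zero, and deduces that the set of limit points is connected (Sriperumbudur and Lanckriet 2009, Lange, Won, Landeros and Zhou 2021).

We merge the two stages. We join the iterates by straight segments and show directly that every limit point of this *path* is stationary. A path cannot jump, so the size of the steps no longer matters. The same construction gives the second-order formula and the statement about local maxima.

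Section (2) states and proves the theorem. Section (3) shows by examples that the qualifications in the statement cannot be dropped. Section (4) compares the proof with earlier ones and identifies what is borrowed.

## 2 Convergence of CCCP

This section contains the complete proof. The theorem has four parts: (i) descent, (ii) stationarity, (iii) convergence of the iterates, and (iv) exclusion of local maxima.

Let $X\subseteq\mathbb R^n$ be open and convex. This includes the whole space and the positive orthant used for entropy terms. Linear equality constraints are covered by taking coordinates on the constraint subspace. We write

$$E=E_{vex}+E_{cave}=E_1-E_2,$$

where $E_1=E_{vex}$ and $E_2=-E_{cave}$ are convex and differentiable on $X$. A point is *stationary* if $\nabla E$ vanishes there. A *saddle point* is a stationary point which is neither a local minimum nor a local maximum.

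**Theorem 1.** *Let $E$ be bounded below, and let $x^0,x^1,\ldots\in X$ satisfy*

$$\nabla E_1(x^{t+1})=\nabla E_2(x^t). \tag{1}$$

*(i) The energies $E(x^t)$ are non-increasing and converge. If $E_1$ and $E_2$ are twice differentiable and $d=x^{t+1}-x^t$, then*

$$E(x^{t+1})=E(x^t)-\tfrac12\, d^T\{\nabla\nabla E_{vex}(x^*)-\nabla\nabla E_{cave}(x^{**})\}\,d \tag{2}$$

*for some $x^*,x^{**}$ on the segment $I_t=[x^t,x^{t+1}]$.*

*Moreover, every limit point $z\in X$ of the iterates has the following properties.*

*(ii) The point $z$ is stationary.*

*(iii) If $z$ is isolated among the stationary points, then $x^t\to z$.*

*(iv) If $z$ is a local maximum, then $x^t=z$ for all $t\ge 0$, provided that either (1) determines each $x^{t+1}$ uniquely or the maximum is strict.*

**Proof.** Fix $t$. Let $A$ be $E_1$ minus its tangent plane at $x^{t+1}$, and let $B$ be $E_2$ minus its tangent plane at $x^t$. Then $A$ and $B$ are convex and non-negative, and $A(x^{t+1})=B(x^t)=0$. By (1) the two planes have the same slope, so $E=A-B+\text{constant}$. Hence

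$$\Delta_t:=E(x^t)-E(x^{t+1})=A(x^t)+B(x^{t+1})\ge 0. \tag{3}$$

*(i)* The energies are non-increasing and bounded below, so they converge and $\Delta_t\to0$. Taylor's theorem, applied to $A$ at $x^{t+1}$ and to $B$ at $x^t$, turns (3) into (2).

*(ii)* For $y\in I_t$, convexity gives $A(y)\le A(x^t)$ and $B(y)\le B(x^{t+1})$. So whenever $y\pm v\in X$ we have $A(y)+B(y)\le\Delta_t\le A(y+v)+B(y-v)+\Delta_t$. The tangent planes cancel between the outer terms, leaving

$$E_1(y)+E_2(y)\le E_1(y+v)+E_2(y-v)+\Delta_t. \tag{4}$$

Now let $q\in X$ be any limit of points $y_k\in I_{t_k}$ with $t_k\to\infty$. Passing to the limit in (4) shows that $v\mapsto E_1(q+v)+E_2(q-v)$ has a minimum at $v=0$. Its gradient there is $\nabla E(q)$. So every such $q$ is stationary, and $z$ is one of them.

*(iii)* If $x^t\not\to z$, then every sufficiently small sphere centred at $z$ meets $I_t$ for infinitely many $t$. The meeting points accumulate at some $q$ on that sphere, and we have just shown that $q$ is stationary. So $z$ is not isolated.

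*(iv)* Since $E(x^t)\downarrow E(z)$, every iterate close enough to $z$ is itself a local maximum, and equals $z$ in the strict case. Such iterates occur at arbitrarily late times. By backward induction it suffices to show that $x^t=x^{t+1}$ whenever $x^{t+1}$ is a local maximum (a strict one, in the strict case).

At such an $x^{t+1}$ we have $\nabla B=\nabla A-\nabla E=0$. So the convex function $B$ takes its minimum value $0$ at both ends of $I_t$, and hence on all of $I_t$. On $I_t$ we therefore have $E-E(x^{t+1})=A\ge0$. Local maximality forces $A=0$ at the points of $I_t$ near $x^{t+1}$. These points have the same energy as $x^{t+1}$, and they solve (1) because they minimize $A$. Under either proviso, $I_t$ is a single point. ∎

Yuille and Rangarajan treat (1) as defining a map $x^t\mapsto x^{t+1}$, so the first proviso in (iv) is already part of their setting. In that setting, with no added hypothesis, every limit point in $X$ is a local minimum or a saddle point, unless the iteration starts at a local maximum.

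If the iterates stay in a compact subset of $X$ and the stationary points are isolated, then their conclusion holds exactly as printed. This is so even when (1) has several solutions, because a local maximum which is an isolated stationary point is strict.

## 3 Examples

This section shows that the qualifications in Theorem 1 come from the problem and not from the method of proof. The first example shows that a lower bound on the energy does not produce a limit point.

**Example 1.** *The iterates can escape to infinity.*

**Discussion.** On $\mathbb R$ take $E_1=x^2/2+e^x$ and $E_2=x^2/2$. The update $x^{t+1}+e^{x^{t+1}}=x^t$ always has exactly one solution. The energy $E=e^x$ is bounded below, but it has no stationary point to converge to.

The next example shows that isolation cannot be dropped from (iii). The phenomenon is well known for gradient methods (see Absil, Mahony and Andrews 2005). We give a construction for CCCP which can be checked directly.

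**Example 2.** *Bounded iterates can fail to converge, even when $E_1$ and $E_2$ are smooth and strongly convex.*

**Discussion.** We prescribe an orbit in the $(u,w)$ plane and fit an energy to it. For $s>1$ put $U(s)=\sin\log s$ and $W(s)=1/\log s$. Define functions $b$ and $c$ of $w=W(s)>0$ by

$$b(w)=U(s)-U(s+1),\qquad c(w)=W(s)-W(s+1)-b'(w)\,U(s). \tag{5}$$

Call a function of $s$ *small* if, for each $k\ge0$, its $k$th derivative is $O(s^{-k-1}(\log s)^{m_k})$ as $s\to\infty$, for some $m_k$. The $k$th derivatives of $U$ and $W$ are $O(s^{-k})$, so $U(s)-U(s+1)$ and $W(s)-W(s+1)$ are small. Smallness is preserved by sums, by multiplication by $U$, and by the operator $d/dw=-s(\log s)^2\,d/ds$. Hence $b$, $c$ and all their $w$-derivatives tend to $0$ as $w\downarrow0$. Extending them by zero gives smooth functions on $\mathbb R$.

Let $a(w)=\int_0^w c$. Choose a smooth function $\chi$ of compact support which equals $1$ on $[-2,2]$, and set

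$$E(u,w)=\{a(w)+b(w)u\}\,\chi(u)\,\chi(w/\epsilon).$$

This energy is smooth and bounded. Since $a$ and $b$ vanish to infinite order at $0$, its Hessian is uniformly $O(\epsilon)$. For small $\epsilon$, both $E_1=|x|^2/2$ and $E_2=E_1-E$ are therefore strongly convex, and (1) becomes $x^{t+1}=x^t-\nabla E(x^t)$.

Choose $T$ with $0<W(T)<\epsilon$. By (5), the sequence $x^t=(U(T+t),W(T+t))$ obeys this update. It is bounded, and its limit points fill the segment $[-1,1]\times\{0\}$.

The last example concerns the provisos in (iv).

**Example 3.** *If the update is not unique, the iterates can move to a non-strict local maximum and stay there.*

**Discussion.** On $\mathbb R$ take $E_1=2\max(|x|-2,0)^3$ and $E_2=\max(x,0)^3$. Then $E$ is bounded below, and the sequence $-3,0,0,\ldots$ satisfies (1). Its starting point is not stationary. Its limit is a local maximum and not a local minimum.

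## 4 Variational Bounding, Point-to-Set Maps, and Bregman Distances

This section compares the proof with three lines of earlier work.

### 4.1 Variational Bounding

Razaviyayn, Hong and Luo (2013, Theorem 1) prove descent and stationarity of limit points for a general class of bounding algorithms. They also allow closed convex constraint sets, which we do not treat. They compare the upper bounds along a subsequence and pass to the limit. For CCCP this uses continuity of $\nabla E_2$, which must be assumed or taken from convex analysis (Rockafellar 1970, Theorem 25.5).

For part (ii) alone, their proof and ours are of similar length, although (4) needs only continuity of the functions themselves. The main saving comes next, since (iii) follows from our argument in three sentences. It cannot follow from their hypotheses alone. These allow the bound to be $E$ itself, and the iterates may then alternate between two isolated global minima. Their theorem also does not address (2) or (iv).

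### 4.2 Point-to-Set Maps and Vanishing Steps

The earlier proofs of (iii) known to us first establish $|x^{t+1}-x^t|\to0$. Sriperumbudur and Lanckriet (2009) assume strict convexity of both parts and a compactness condition, verify that the update map is closed, and apply convergence theorems of Zangwill and Meyer. Lange, Won, Landeros and Zhou (2021, Propositions 2.4–2.7) assume a continuous single-valued update map and a compact sublevel set.

Strong convexity gives vanishing steps quickly (Pham Dinh and Le Thi 1997, Niu 2022). Together with a Lipschitz gradient it also gives a short proof of a convergence rate (Gratton and Toint 2026).

Theorem 1 needs none of these assumptions. Under its standing hypotheses the steps need not tend to zero at all, as $E_1=E_2=0$ shows. The sphere argument in (iii) is the familiar one behind Ostrowski's theorem on connected limit sets (Ostrowski 1966). Applying it to the segments makes the condition on the steps unnecessary.

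### 4.3 Bregman Distances

The functions $A$ and $B$ are Bregman distances (Bregman 1967). Equation (3) is the original descent argument with its two error terms retained, and we claim no novelty for part (i). These error terms also appear in the duality analysis of Pham Dinh and Le Thi (1997) and the Bregman analysis of Faust, Fawzi and Saunderson (2023). The term $A(x^t)$ is the gap used by Yurtsever and Sra (2022).

That $v=0$ minimizes $E_1(q+v)+E_2(q-v)$ exactly when the two gradients agree at $q$ is the standard optimality condition for an infimal convolution. A result related to (iv) is due to Pang, Razaviyayn and Alvarado (2017), who exclude local maxima for a proximal variant provided it does not terminate in finitely many steps.

We have not found in earlier work the use of (4) along whole segments, part (iii) in this generality, or the backward step in (iv).

## 5 Conclusion

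Subtracting the two parallel tangent planes of a CCCP step leaves two non-negative convex functions. Their values at the ends of the step give the decrease in energy. Their values along the step give stationarity, convergence to an isolated stationary point, and the exclusion of local maxima.

The only part of the printed theorem not obtained is the unconditional existence of a limit, which Examples 1 and 2 refute. When the stationary points are not isolated, convergence requires some other hypothesis, such as a Łojasiewicz inequality with suitable regularity of the decomposition (see Niu 2022).

## References

- Absil, P.-A., Mahony, R. and Andrews, B. 2005. "Convergence of the Iterates of Descent Methods for Analytic Cost Functions". *SIAM Journal on Optimization.* 16(2), pp 531-547.

- Bregman, L.M. 1967. "The Relaxation Method of Finding the Common Point of Convex Sets and its Application to the Solution of Problems in Convex Programming". *USSR Computational Mathematics and Mathematical Physics.* 7, pp 200-217.

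- Faust, O., Fawzi, H. and Saunderson, J. 2023. "A Bregman Divergence View on the Difference-of-Convex Algorithm". *Proceedings of AISTATS.* PMLR 206, pp 3427-3439.

- Geman, D. 1984. "Parameter Estimation for Markov Random Fields with Hidden Variables and Experiments with the EM Algorithm". Working Paper 21, University of Massachusetts at Amherst. As cited by Yuille and Rangarajan (2003).

- Gratton, S. and Toint, Ph.L. 2026. "Iteration Complexity of the Difference-of-Convex Algorithm for Unconstrained Optimization: a Simple Proof". arXiv:2601.15970.

- Lange, K., Won, J.-H., Landeros, A. and Zhou, H. 2021. "Nonconvex Optimization via MM Algorithms: Convergence Theory". arXiv:2106.02805.

- Niu, Y.-S. 2022. "On the Convergence Analysis of DCA". arXiv:2211.10942.

- Ostrowski, A.M. 1966. **Solution of Equations and Systems of Equations.** Second edition. Academic Press.

- Pang, J.-S., Razaviyayn, M. and Alvarado, A. 2017. "Computing B-Stationary Points of Nonsmooth DC Programs". *Mathematics of Operations Research.* 42(1), pp 95-118. arXiv:1511.01796.

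- Pham Dinh, T. and Le Thi, H.A. 1997. "Convex Analysis Approach to D.C. Programming: Theory, Algorithms and Applications". *Acta Mathematica Vietnamica.* 22(1), pp 289-355.

- Razaviyayn, M., Hong, M. and Luo, Z.-Q. 2013. "A Unified Convergence Analysis of Block Successive Minimization Methods for Nonsmooth Optimization". *SIAM Journal on Optimization.* 23(2), pp 1126-1153. arXiv:1209.2385.

- Rockafellar, R.T. 1970. **Convex Analysis.** Princeton University Press.

- Sriperumbudur, B.K. and Lanckriet, G.R.G. 2009. "On the Convergence of the Concave-Convex Procedure". *Advances in Neural Information Processing Systems.* 22.

- Yuille, A.L. and Rangarajan, A. 2003. "The Concave-Convex Procedure". *Neural Computation.* 15(4), pp 915-936.

- Yurtsever, A. and Sra, S. 2022. "CCCP is Frank-Wolfe in Disguise". arXiv:2206.12014.
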